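\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title[]{Approximate Solutions of Linear Systems \\ with many sweeps and little memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Ax=b$ be a system in $n$ unknowns whose rows are independent samples of a Gaussian vector. Any $n$ of the equations determine $x$. We ask how many equations a method with small memory needs in order to find $y$ with $\|Ay-b\|\leq \varepsilon \|A\|\|x\|$, if it may sweep through them many times. We prove that whenever
$$k^{500}\log n\leq \log(1/\varepsilon)\leq n,$$
no algorithm with $kn\log(1/\varepsilon)$ bits of memory succeeds for all covariances using $k$ sweeps through $2^k$ equations. In particular, $n^{c}$ sweeps through $2^{n^c}$ equations with $n^{1.99}$ bits need not be enough. The proof shows that each group of four scales in the spectrum doubles the number of equations that can be simulated by a few matrix-vector products.
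\end{abstract}

\maketitle

\section{Introduction and Main Result}
\subsection{Setup.} Let $A\in\R^{m\times n}$ have rows $a_1,\dots,a_m$ and let $Ax=b$. We call $y$ an \emph{$\varepsilon$-approximate solution} if
$$\|Ay-b\|\leq \varepsilon\cdot\|A\|\cdot\|x\|.$$
Steinerberger \cite{stein} showed that $O(n\varepsilon^{-2}\log(1/\varepsilon))$ projections onto the hyperplanes $\langle a_i,\cdot\rangle=b_i$ suffice to reach such a vector, whatever the small singular values of $A$ may be. This rate is universal and the method stores a single vector. The price is a power of $1/\varepsilon$, whereas well-conditioned systems only require $O(n\log(1/\varepsilon))$ projections \cite{strohmer}. Could a cleverer method with little memory be universal and still have a cost polynomial in $n$ and $\log(1/\varepsilon)$?

We study this question when the rows are independent samples of $\mathcal N(0,\Sigma)$ for an unknown $\Sigma$, so that every additional equation is as useful as the first. An \emph{algorithm with $S$ bits of memory} has a state in $\{0,1\}^S$. In a \emph{sweep}, it reads $(a_1,b_1),\dots,(a_m,b_m)$ in this order. After each equation, it replaces its state by an arbitrary function of the state, the equation and the time. Its output is a function of the final state. Computation and random bits are free.

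\subsection{Many sweeps.} A second sweep is a real resource. It shows the algorithm exactly the same data again, which is what conjugate gradients and algebraic solvers rely on. Our main result is that even polynomially many sweeps through exponentially many equations cannot make up for a lack of memory.

\begin{theorem}[Main Result] Let $n$ be sufficiently large, let $k$ be an integer and suppose
$$k^{500}\log n\leq\log(1/\varepsilon)\leq n\qquad\mbox{and}\qquad 2n\leq m\leq 2^k.$$
There is a random pair $(\Sigma,x)$, with $\Sigma$ positive definite, such that the following holds. Let the rows of $A\in\R^{m\times n}$ be independent samples of $\mathcal N(0,\Sigma)$, let $b=Ax$, and let the entries of $A$ and $b$ be presented rounded to multiples of $\varepsilon^k$. Then every algorithm with
$$k~\mbox{sweeps}\qquad\mbox{and}\qquad S=kn\log(1/\varepsilon)~\mbox{bits of memory}$$
returns, with probability at least $0.99$, a vector $y$ with $\|Ay-b\|>\varepsilon\|A\|\|x\|$.
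\end{theorem}

\textbf{Remarks.}
\begin{enumerate}
\item The memory holds about $k$ vectors to accuracy $\varepsilon$, and each equation is given to about as many digits as would fill that memory. The result covers cyclic Kaczmarz and its variants with small blocks, momentum or variance reduction, as well as methods that are not linear at all.
\item Taking $\log(1/\varepsilon)=n^{0.99}$ and $k=\lfloor n^{1/510}\rfloor$ gives the statement in the abstract. In general, once $\log(1/\varepsilon)$ exceeds a fixed power of $\log n$, the number of equations has to be at least $\exp((\log 1/\varepsilon)^c)$ unless the number of sweeps or of stored vectors exceeds $(\log 1/\varepsilon)^c$.
\item Some restriction on both memory and sweeps is necessary. An algorithm with room for $2n$ equations can simply solve them. Liu, Nguyen \& Yang \cite{liu} solve integer systems with the memory of one vector and a larger polynomial number of sweeps.
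\item We did not optimize the exponent $500$. The proof allows any prescribed pattern of forward and backward sweeps. It does not cover reshuffling between sweeps.
\end{enumerate}

\subsection{The hard system.} From now on, $n$ denotes the length of the vector $(a_i,b_i)$. This shift by one is harmless. Put
$$d=\lfloor n/(8k)\rfloor\qquad\mbox{and}\qquad\gamma=\varepsilon^{1/(4k+2)}.$$
A \emph{key} is an $n\times d$ matrix with independent standard Gaussian entries. Take independent keys $N_0,\dots,N_{4k-1}$ and a last Gaussian matrix $N_*$ with $n-1-4kd$ columns. An equation is the vector
\begin{equation}\label{eq:hard}
(a_i,b_i)=N_0g_0+\gamma N_1g_1+\dots+\gamma^{4k-1}N_{4k-1}g_{4k-1}+\gamma^{4k}N_*g_*,
\end{equation}
where the $g_j$ are drawn afresh for each equation and have independent $\mathcal N(0,1/d)$ entries. The keys and $N_*$ have $n-1$ columns in total. Almost surely, exactly one vector of the form $(x,-1)$ is orthogonal to all of them, and this defines $x$.

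\section{The Geometry of Sweeps}
We review earlier work (\S 2.1), explain informally why \eqref{eq:hard} is hard (\S 2.2), state the simulation theorem behind Theorem 1 (\S 2.3) and compare it with other techniques (\S 2.4).

\subsection{Earlier results} Strohmer \& Vershynin \cite{strohmer} proved that a randomized version of the method of Kaczmarz \cite{kac} converges exponentially, at a rate governed by the smallest singular value. Derezi\'nski \& Dong \cite{dd} recently established the universal rate suggested in \cite{stein}: after $3\|A\|_F^2/(\varepsilon\|A\|)^2$ steps, the iterate is an $\varepsilon$-approximate solution in mean square.

Over the field with two elements, Raz \cite{raz} showed that one sweep requires quadratic memory or exponentially many equations. Garg, Raz \& Tal \cite{grt} proved a bound of this type for two sweeps, and Lyu, Tal, Wu \& Yang \cite{lyu} for any constant number of sweeps. Over the reals, Sharan, Sidford \& Valiant \cite{ssv} showed that one sweep with memory $n^2/4$ needs $\Omega(n\log\log(1/\varepsilon))$ isotropic Gaussian equations for small $\varepsilon$. This was improved to $\Omega(n\log(1/\varepsilon))$ in \cite{openai}. The authors of \cite{ssv} also raised the questions of ill-conditioned rows and of data that can be read again. For one sweep through about $n$ equations, see Dagan, Kur \& Shamir \cite{dks}. We do not know of an earlier memory bound for linear systems, over any field, which withstands both superpolynomially many independent equations and polynomially many sweeps.

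\subsection{Scales} This subsection is heuristic. An equation has the form $Ng+\gamma a'$, where $a'$ is an equation of a similar system with one scale fewer. The term $Ng$ masks $a'$. One can get behind the mask with a vector that is almost orthogonal to the columns of $N$. One can also store a few linear combinations of equations and unmask them later. There is room for only a few vectors of either kind, and producing new ones takes time. We thus expect a block of consecutive equations to be worth only a few matrix-vector products with the system that lies several scales further down.

\subsection{A Simulation Theorem.} A \emph{device} repeatedly receives an input and answers with an output. It is operated by an \emph{adversary} who knows all keys and covariances and chooses each input after seeing the earlier outputs. The adversary does not see the private data of the device. Two devices are \emph{$\eta$-close} if, for every adversary, the joint laws of keys and transcript differ by at most $\eta$ in total variation. Closeness is preserved when a device is used as a component of a larger system, because the rest of that system is an adversary.

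A block of equations is a device with $k$ inputs and $k$ outputs of $S$ bits each: the states with which the sweeps enter and leave the block. A \emph{query algorithm} is a device with the same format and unlimited memory. It runs on a covariance $\Sigma$ by accessing a private matrix $M\in\R^{n\times w}$ with independent $\mathcal N(0,\Sigma)$ columns. It can make adaptive \emph{row queries} $y\mapsto y^TM$ and \emph{column queries} $c\mapsto Mc$. We call $w$ its width. Put
$$h=k^9,\qquad\delta=n^{-k},\qquad\sigma=\varepsilon^{2k}.$$
Given $\Sigma'$ and four keys, we define $\Sigma$ as the covariance of the columns of
\begin{equation}\label{eq:stage}
M=N_0G_0+\gamma\Big(N_1G_1+\gamma\big(N_2G_2+\gamma N_3G_3+\gamma^2M'+\sigma W+\sigma W'\big)\Big).
\end{equation}
Here $M'$ has independent $\mathcal N(0,\Sigma')$ columns. Throughout, matrices called $G$ have independent $\mathcal N(0,1/d)$ entries, and matrices called $W$ have independent standard Gaussian entries. The terms with $\sigma$ are a technical convenience and are far below the rounding error.

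\begin{theorem} Let $\mathcal A$ be a query algorithm of width $w\leq n^{k^3}$ that makes at most $2h^{20}$ queries. There is a query algorithm $\mathcal B$ of width at most $n^{4k}w$ that makes at most $h^{20}$ queries and depends only on $\mathcal A$ and $N_0,\dots,N_3$, with the following property. For every $\Sigma'$ with $\|\Sigma'\|\leq n^2$, the algorithm $\mathcal A$ on $\Sigma$ is $O(h\delta)$-close to $\mathcal B$ on $\Sigma'$.
\end{theorem}

Four scales thus halve the number of queries, and this is enough to merge two adjacent blocks into one. Theorem 1 follows by doing so $k$ times.

\subsection{Comparison} Arguments from communication complexity charge the algorithm for all the bits passed between blocks. They say nothing once these bits suffice to describe all the keys. Theorem 2 instead hands the outer keys to the simulation for free, and the budget is reset at every scale.

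Several ingredients have predecessors. Counting the nearly orthogonal vectors that fit into memory is the idea of Marsden, Sharan, Sidford \& Valiant \cite{marsden}, and Blanchard \cite{blanchard} used it in a nested construction for feasibility problems. That a Gaussian matrix remains Gaussian away from adaptive queries is used as in \cite{bhsw}. The density increment in Lemma 5 is modeled on the lifting theorem of G\"o\"os, Pitassi \& Watson \cite{gpw}, and the rejection sampling in Lemma 6 on \cite{harsha}. None of these results is needed in the proofs.

\section{Proofs}

\subsection{Preliminaries} We measure information in the units
$$U=d\log(1/\gamma)\qquad\mbox{and}\qquad\Delta=U/h^3.$$
The assumptions of Theorem 1 imply that $k$ is large and that
\begin{equation}\label{eq:par}
h^{50}\log n\leq\log(1/\gamma)\leq n,\qquad kS\leq45k^4U,\qquad n\log(1/\sigma)\leq90k^3U.
\end{equation}
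The letter $t$ denotes an integer at most $2h^{20}$, and $C$ denotes absolute constants. By \eqref{eq:par}, we have $(Cn^3)^{nt}\leq e^\Delta$. We write $P_V$ for the orthogonal projection onto $V$. For a subspace $D\subset\R^t$, we split an $n\times t$ matrix as $X=(X_D,X_{D^\perp})$, using fixed orthonormal bases.

Events that do not involve the inputs can be discarded if their probability is $O(\delta)$. In particular, we may assume that all keys have norm at most $n$. An event that involves the inputs is handled by a union bound over all of them, which is valid against every adversary. Internal randomness of a device or an adversary is fixed whenever convenient. Two processes are compared by coupling them step by step until they first disagree.

\begin{lemma} The following hold.
\begin{enumerate}
\item[(i)] If $G$ is $d'\times q$ with $d'-q\geq d/2$, then $\P(\det G^TG\leq z)\leq C^{dq}z^{d/8}$.
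\item[(ii)] Suppose $E\subset\R^q$ occupies at most a fraction $\pi$ of every cube in a grid of side $\beta$. Then every Gaussian with covariance $\succeq\beta^2I/4$ gives $E$ mass at most $3^q\pi$.
\item[(iii)] There are $\lambda_i\in[1/(2n^2),1]$ and $|\nu_i|\leq2$, for $1\leq i\leq n^2$, such that
$$\Big|1-\sum_i\nu_ie^{-\lambda_i^2u}\Big|\leq e^{-n^2}\qquad\mbox{for}~0\leq u\leq1.$$
\end{enumerate}
\end{lemma}
\begin{proof} (i) The determinant is a product of $q$ independent variables $\chi^2_\nu/d$ with $\nu\geq d/2$, and $\E(\chi_\nu^2/d)^{-d/8}\leq C^d$. (ii) The Gaussian is a mixture of translates of $\mathcal N(0,\beta^2I/4)$. In one dimension, the suprema of that density over the grid intervals sum to at most $3/\beta$. (iii) Interpolate $z\mapsto e^{-zu}$ at the Chebyshev nodes $\lambda_i^2$, where $\lambda_i=\sin\theta_i$ and $\theta_i=(2i-1)\pi/(4n^2)$, and evaluate at $z=0$. The weights are $\pm n^{-2}\cot\theta_i$, and the Lagrange remainder is at most $1/(n^2)!$.
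\end{proof}

\subsection{Removing row queries} Let $V$ be the span of the row queries made so far and $D$ the span of the column queries. We write $\vol(V)$ for the product of the singular values of $N^T$ restricted to $V$.

\begin{lemma} Let $N$ be a standard Gaussian matrix with at least $d$ columns, and let $M'$ be independent of $N$. If an algorithm with fixed inputs makes at most $3h^{20}$ queries to $NG+M'$, then the probability that $\vol(V)\leq z$ at some time is at most $z^{d/4}$.
\end{lemma}
\begin{proof} Condition on $G$ and $M'$. The answers reveal at most $N^T$ on $V$ and $N$ on $GD$. Given these, the remaining block of $N$ is still standard Gaussian. We may take a new row query to be a unit vector $y\perp V$. It multiplies $\vol(V)$ by the distance from $N^Ty$ to $N^TV$. This is at least the distance to $N^TV+GD$, which is a $\chi$ variable with at least $d/2$ degrees of freedom. Since $\E\chi^{-d/4}\leq1$, the process $\vol(V)^{-d/4}$ is a nonnegative supermartingale.
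\end{proof}

\begin{lemma} Let $\mathcal A$ make $t$ queries to $NG+\gamma M'$, where $M'$ is independent of $N,G$ and $\|M'\|_F\leq n^{k^3}$ with probability $1-\delta$. Then $\mathcal A$ is $O(\delta)$-close to an algorithm that knows $N$ and makes at most $k^5$ row queries and $t$ column queries to $M'$.
\end{lemma}
\begin{proof} The simulation maintains a subspace $\Xi\subset V$, initially zero. When $\mathcal A$ makes a row query, we add it to $V$. Then, as long as some $z\in V$ satisfies
$$\|P_{\Xi^\perp}z\|>\gamma^{-1/2}\|N^Tz\|,$$
we add $z$ to $\Xi$ and query $z^TM'$. After $k^5$ additions, we would have $\vol(\Xi)\leq\gamma^{k^5/2}$ and hence $\vol(V)\leq\gamma^{k^5/2}n^t$. By Lemma 2, this has probability at most $e^{-k^5U/10}$ for fixed inputs. There are at most $2^{kS}$ input sequences, so by \eqref{eq:par} we may abort in this case.

It remains to answer the queries. Given $N$ and $M'$, the previous answers are equivalent to knowing $GP_D$ and $P_{N^TV}G$. For a column query $c\perp D$, we query $M'c$. The previous answers and $M'c$ determine $P_{N^TV}Gc$, and the rest of $Gc$ is a fresh Gaussian. We can therefore sample the answer exactly.

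For a new row query $y$, we may rescale $y$ and subtract earlier queries so that $N^Ty$ is a unit vector orthogonal to their images. The answer is already known on $D$. On $D^\perp$, it equals a fresh Gaussian of variance $1/d$ plus $\gamma y^TM'$. We use $\gamma(P_\Xi y)^TM'$ instead. Since $\|P_{\Xi^\perp}y\|\leq\gamma^{-1/2}$, the error in total variation is at most $\sqrt d\,\gamma^{1/2}n^{k^3}\leq\delta/t$.
\end{proof}

\subsection{Readers} A \emph{reader} is a device that holds a matrix $X\in\R^{n\times t}$, runs for at most $h$ steps and has at most $e^{hU}$ possible transcripts. It may compute anything it likes from $X$.

\begin{lemma} Let $\sigma^4I\preceq\Sigma\preceq n^3I$. A query algorithm of width $w\leq n^{k^3}$ with $k^5$ row queries and $t$ column queries is $O(\delta)$-close to the following system, whose rules do not depend on $\Sigma$. A reader holds $t$ independent samples of $\mathcal N(0,\Sigma)$. It communicates with the adversary and with an assistant, who makes $2k^5$ queries to an independent matrix of width $(w+t)\delta^{-3}$.
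\end{lemma}
\begin{proof} Let $\widehat\Sigma$ be the empirical covariance of the assistant's matrix. The assistant can compute $\widehat\Sigma y$ with two queries. We have
$$\E\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F^2\leq 2n^2\delta^3/(w+t).$$
At a cost of $O(\delta)$, we may therefore assume that $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, and that both the matrix $M$ of the algorithm and the samples of the reader have covariance $\widehat\Sigma$.

The reader runs the algorithm and generates $M$ as it goes. Let $Y$ be a matrix whose columns are an orthonormal basis of $V$, and suppose first that the reader knows $\widehat\Sigma Y$ exactly. Given the past, the columns of $M_{D^\perp}$ are independent Gaussians conditioned on their known projections onto $V$. The answer to a new row query is thus known on $D$. On $D^\perp$, it is Gaussian with parameters determined by $\widehat\Sigma$ on the enlarged $V$. The answer to a new unit column query $c\perp D$ has the law of
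$$a+\widehat\Sigma Y(Y^T\widehat\Sigma Y)^{-1}(Y^TMc-Y^Ta),$$
where $a$ is an unused sample of the reader and $Y^TMc$ is known.

Now round all messages to and from the assistant to multiples of $\sigma^{50}$. The reader keeps the known part of each answer and generates the new part with the approximate parameters. The new part is a Gaussian with covariance $\succeq\sigma^4I/2$. All dimensions and norms are at most $1/\sigma$, outside a negligible event, and the inverse has norm at most $2\sigma^{-4}$. Hence the law of each answer changes by at most $\sigma$. The reader has at most $k+k^5$ steps and exchanges $O(kS+k^5n\log(1/\sigma))=O(k^8U)$ bits.
\end{proof}

\subsection{From long messages to short messages} The next lemma says that the event $NG+\gamma X'\in E$ is not much more likely than it is in a model which uses only a few columns of $X'$.

\begin{lemma} Let $\|X'\|_F\leq n^3$ and $X=NG+\gamma X'\in\R^{n\times t}$. There are at most $e^\Delta$ labels $\ell$. Each comes with a fixed subspace $D_\ell$ of dimension at most $10h^{14}$ and a random matrix $X^\ell$ whose law, given $N$, depends on $X'$ only through $X'_{D_\ell}$. There is also an event $\Omega$ of probability at least $1-\delta$ with the following property. For every Borel set $E$, there is an event $B_E$ with $\P(B_E)\leq e^{-5hU}$ and
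$$\P\big(\{X\in E\}\cap\Omega\setminus B_E\,\big|\,N\big)\leq e^{5\Delta}\sum_\ell\P(X^\ell\in E\,|\,N).$$
\end{lemma}
\begin{proof} Put $J=10h^4$ and $\beta=\gamma^{1/(2J)}$. Fix a $\beta n^{-2}$-net of the unit sphere in $\R^t$ with at most $(3n^2/\beta)^t$ points. A label is a pair $(j,D)$, where $0\leq j\leq J$ and $D$ is spanned by at most $h^{10}J$ net vectors. The logarithm of their number is at most $Ch^{34}\log(1/\gamma)\leq\Delta$.

For each $j$, write $G=G''+\beta^jG'$, where $G'$ has the law of $G$ and $G''$ is an independent Gaussian matrix of the remaining variance. Define
$$X^{(j,D)}=(X_D,\;z+\beta^j\Upsilon),\qquad z=NG''_{D^\perp},$$
where the entries of $\Upsilon$ are independent and uniform on $[-n^3,n^3]$. Let $\Omega$ be the event that $\|N\|\leq n$, that $G^TG\succeq I/4$ and that $\|G'\|_F\leq n$ for all $j$. On $\Omega$, we have $\|X_{D^\perp}-z\|_F\leq2n^2\beta^j$.

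\emph{Assigning labels.} For $X\in E$, consider the cube containing $X_{D^\perp}$ in the grid of side $\beta^j$. Let $\pi_{j,D}(X)$ be the fraction of $\xi$ in this cube with $(X_D,\xi)\in E$. The points of $E$ with $\pi_{0,0}<e^{-10hU}$ occupy at most a fraction $e^{-10hU}$ of every unit cube. By Lemma 1(ii), applied given $G$, the event that $\Omega$ holds and $X$ is such a point has probability at most $3^{nt}e^{-10hU}$. We put this event into $B_E$. To every other point of $E$, we assign a pair $(j,D)$ that maximizes
$$\log\pi_{j,D}(X)-\Delta\,(j+h^{-10}\dim D)$$
over all $j\geq0$ and all $D$ spanned by net vectors. Since $J\Delta=10hU$, this pair is a label. It satisfies $\pi_{j,D}(X)\geq e^{-10hU}$ and
\begin{equation}\label{eq:max}
\pi_{j+1,D'}(X)\leq e^{2\Delta}\pi_{j,D}(X)
\end{equation}
whenever $D'$ arises from $D$ by adding at most $h^{10}$ net vectors.

\emph{One label.} Fix $\ell=(j,D)$. Condition on $G_D$, on $G''_{D^\perp}$ and on the restriction of $N$ to the span $H$ of their columns. This fixes $X_D$, $z$ and the conditional probability $\Pi$ that $X^\ell\in E$. Let $E'$ be the set of $\xi$ with $\|\xi-z\|_F\leq2n^2\beta^j$ such that $(X_D,\xi)$ is a point of $E$ with label $\ell$. At such points, $\pi_{j,D}\leq(2n^3)^{nt}\Pi\leq e^\Delta\Pi$. We may assume that $E'$ is not empty, so that $\theta=e^{4\Delta}\Pi\geq e^{-10hU}$. By \eqref{eq:max}, once $X_{D'}$ is fixed, $E'$ occupies at most a fraction $e^{3\Delta}\Pi$ of every grid cube of side $\beta^{j+1}$ in the remaining coordinates.

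Let $p(N)$ be the probability, over $G'_{D^\perp}$, that $X_{D^\perp}\in E'$. We claim that
\begin{equation}\label{eq:markov}
\P\big(p(N)>e^{5\Delta}\Pi\big)\leq(J+1)e^{-10hU}.
\end{equation}
We may assume $\theta\leq1$. Take independent copies $K_1,\dots,K_J$ of $G'_{D^\perp}$, and let $\xi_1,\dots,\xi_J$ be the resulting values of $X_{D^\perp}$. Then $\E\,p(N)^i=\P(\xi_1,\dots,\xi_i\in E')$. Let $H_i$ be spanned by $H$ and the columns of $K_1,\dots,K_{i-1}$. Given the $K$'s and the restriction of $N$ to $H_i$, the earlier points are fixed, and $\xi_i$ has independent Gaussian rows with covariance $\beta^{2j}\Gamma$, where $\Gamma=K_i^TP_{H_i^\perp}K_i$. By Lemma 1(i) and the Gaussian tail bound,
$$\det\Gamma\geq\beta^{h^{10}}\qquad\mbox{and}\qquad\|\Gamma\|\leq n^4$$
outside an event of probability $e^{-10JhU}$.

When these bounds hold, we enlarge $D$ greedily. Starting from $D'=D$, consider the Schur complement of $\Gamma$ obtained by conditioning on the coordinates in $D'$. If it has a unit eigenvector with eigenvalue below $\beta^2$, add a nearest net vector to $D'$. The new direction has conditional variance at most $9\beta^2$. After $h^{10}$ additions, we would have $\det\Gamma\leq(9\beta^2)^{h^{10}}n^{4t}<\beta^{h^{10}}$. So the process stops earlier. Given the coordinates in $D'$, the other coordinates of $\xi_i$ then have covariance $\succeq\beta^{2j+2}I$. By Lemma 1(ii), the conditional probability that $\xi_i\in E'$ is at most $3^{nt}e^{3\Delta}\Pi\leq\theta$. Therefore
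$$\E\,p(N)^i\leq\theta\,\E\,p(N)^{i-1}+e^{-10JhU}\qquad\mbox{and}\qquad\E\,p(N)^J\leq(J+1)\theta^J.$$
Markov's inequality gives \eqref{eq:markov}. We put the events in \eqref{eq:markov}, for all labels, into $B_E$. The lemma follows by averaging over the conditioning and summing over the labels.
\end{proof}

\begin{lemma} A reader holding $X=NG+\gamma X'$, where $\|X'\|_F\leq n^3$, is $O(h\delta)$-close to the following system, which uses public randomness. In each step, a \emph{helper} who knows $N$ and $X'$ is told the transcript so far, including the new input. The helper announces a positive integer $\omega\leq e^{9\Delta}$. This integer determines a subspace $D$ of dimension at most $10h^{14}$, and $X'_D$ is shown. The output is then computed from $N$, the transcript, $\omega$ and $X'_D$.
\end{lemma}
\begin{proof} Given $N$ and an adversary, let $P$ be the law of the transcript. Let $Q_\ell$ be its law when the reader holds $X^\ell$ instead, and let $Q$ be the average of the $Q_\ell$. The conditional law of the next output, given the transcript so far, does not depend on the adversary in any of these cases.

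Apply Lemma 5 to each of the $e^{hU}$ sets of matrices that are consistent with a given transcript. After removing an event of probability $2\delta$, the law of the transcript is at most $e^{6\Delta}Q$. The same then holds for its initial segment $\tau_i$ with $i$ outputs. So $P(\tau_i)>2e^{6\Delta}Q(\tau_i)$ has probability at most $4\delta$, while $P(\tau_i)<\delta Q(\tau_i)$ trivially has probability at most $\delta$. Outside these events for $i-1$ and $i$, the conditional probabilities of the $i$-th output $v$ satisfy
$$P(v\,|\,\cdot)\leq2e^{6\Delta}\delta^{-1}Q(v\,|\,\cdot)\leq2e^{6\Delta}\delta^{-1}\max_\ell Q_\ell(v\,|\,\cdot)\leq e^{8\Delta}\widetilde Q(v).$$
Here $\widetilde Q$ is the uniform average of the conditional laws $Q_\ell(\,\cdot\,|\,\cdot)$, defined arbitrarily after null events.

The public randomness supplies $\lfloor e^{9\Delta}\rfloor$ proposals per step. Each consists of a uniform label $\ell$ and a seed for sampling $v$ from $Q_\ell(\,\cdot\,|\,\cdot)$. The helper accepts a proposal with probability $P(v|\cdot)/(e^{8\Delta}\widetilde Q(v))$ if this is at most one, and rejects it otherwise. It announces the first accepted index, or $1$ if there is none. Decoding that proposal requires only $X'_{D_\ell}$. The error per step is $O(\delta)$.
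\end{proof}

\subsection{Frequencies} We now show that short messages see only a few rows behind two further keys. Put $\eta=e^{-U/100}$ and $\widehat\Psi(Y)=\int\Psi(X)e^{-i\langle X,Y\rangle}dX$.

\begin{lemma} Let $\Psi:\R^{n\times t}\to[-1,1]$ be integrable with $\|\widehat\Psi\|_\infty\leq\eta$. With probability at least $1-e^{-h^{22}U}$ over $N$,
$$\sup_{\|z\|_F\leq1}\big|\E_{G,W}\Psi(NG+z+\sigma W)\big|\leq e^{-2U/h}.$$
\end{lemma}
\begin{proof} Let $g(z)=\E_G\Psi(NG+z)$ and $p=2h^{24}$. Let $\Gamma$ be the Gram matrix of the $pt$ columns of independent copies $G_1,\dots,G_p$. Given $\Gamma$, the rows of $(NG_1,\dots,NG_p)$ are independent with law $\mathcal N(0,\Gamma)$. Fourier inversion of the Gaussian density gives
$$\Big|\E_N\prod_{i=1}^p\Psi(NG_i+z)\Big|\leq\frac{\eta^p}{(2\pi)^{npt}}\int e^{-\operatorname{tr}(Y\Gamma Y^T)/2}dY\leq\eta^p(\det\Gamma)^{-n/2}.$$
We use this when $\det\Gamma\geq\eta^{p/n}$, and the bound $1$ otherwise. By Lemma 1(i),
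$$\E_N\,g(z)^p\leq\eta^{p/2}+C^{dpt}\eta^{pd/(8n)}\leq e^{-10pU/h}.$$
For every $\|z\|_F\leq1$, Jensen's inequality gives
$$|\E_Wg(z+\sigma W)|^p\leq\sigma^{-nt}\int_{\|z'\|_F\leq2}g(z')^pdz'+\P(\sigma\|W\|_F>1).$$
The right-hand side does not depend on $z$ and has expectation at most $e^{-9pU/h}$. Markov's inequality finishes the proof.
\end{proof}

Given $\Phi:\R^{n\times t}\to[0,1]$ and two keys $N,N'$, define
\begin{equation}\label{eq:f}
f(Z)=\E_{G,G',W,W'}\Phi(NG+\gamma N'G'+\gamma^2Z+\sigma W+\sigma W').
\end{equation}
Let $\Phi_0$ be the restriction of $\Phi$ to $\|X\|_F\leq n^3$. Call $Y$ \emph{heavy} if $|\widehat\Phi_0(Y)|>\eta$. Consider the integer matrices of Frobenius norm at most $2\sigma^{-2}$ that lie within distance $n$ of a heavy $Y$. The \emph{list} of $\Phi$ is the set of their columns. It does not depend on $N$ or $N'$.

The list has at most $e^{U/40}$ elements. Indeed, let $\varphi$ be the Gaussian density with standard deviation $n^3$. Then $\|\Phi_0/\varphi\|^2_{L^2(\varphi)}\leq e^{2\Delta}$. Characters whose frequencies are at distance at least one have inner product at most $e^{-n^6/2}$ in $L^2(\varphi)$. Any $e^{U}$ of them thus have a Gram matrix of norm at most two. By Bessel's inequality, a $1$-separated set of heavy frequencies has at most $2e^{2\Delta}\eta^{-2}$ elements. Each element of a maximal such set accounts for at most $t(3n)^{nt}$ vectors in the list.

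We say that a subspace $\Xi\subset\R^n$ \emph{captures} $\Phi$ if every vector $y$ in the list satisfies
$$\|N'^Ty\|\leq n^3/\gamma\quad\implies\quad\|P_{\Xi^\perp}y\|\leq\gamma^{-3/2}.$$
We call $\Xi$ \emph{admissible} if it is spanned by at most $2h^{19}$ integer vectors of norm at most $2\sigma^{-2}$. There are at most $e^{h^{20}U}$ admissible subspaces. Finally, put $r_i=\gamma^{-1/4}\delta^{3i}$ for $0\leq i\leq2h$, and note that $r_{2h}\geq n^3$.

\begin{lemma} Fix $\Phi$. Outside an event of probability $e^{-h^{21}U}$, keys of norm at most $n$ have the following property. If $\Xi$ is admissible and captures $\Phi$, and if $\|Z\|_F\leq n^3$, $i<2h$, $P_\Xi s=0$ and $\|s\|_F\leq r_{i+1}$, then
$$|f(Z+s)-f(Z)|\leq n^9\delta^3\,\E_\zeta f(Z+r_i\zeta)+e^{-U/h}.$$
Here $\zeta$ is a random matrix with $P_\Xi\zeta=0$ and $\|\zeta\|_F\leq1$, whose law depends only on $\Xi$ and $t$.
\end{lemma}
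\begin{proof} Fix $N'$, $\Xi$ and $i$, and put $r=r_i/n^2$. Replacing $\Phi$ by $\Phi_0$ changes all expectations below by at most $e^{-n^3}$. With the numbers from Lemma 1(iii), define the signed measure
$$\mu=\operatorname{Law}(\gamma N'G'+\sigma W')*\Big(\operatorname{Law}(0)-\sum_l\nu_l\operatorname{Law}(\gamma^2r\lambda_lP_{\Xi^\perp}W)\Big).$$
Its total variation is at most $3n^2$, and
$$\widehat\mu(Y)=e^{-\gamma^2\|N'^TY\|_F^2/(2d)}\;e^{-\sigma^2\|Y\|_F^2/2}\;\Big(1-\sum_l\nu_le^{-\lambda_l^2\gamma^4r^2\|P_{\Xi^\perp}Y\|_F^2/2}\Big).$$
We claim that one of these three factors has modulus at most $e^{-n^2}$ when $Y$ is heavy. If $\|Y\|_F\geq\sigma^{-2}$, it is the second. Otherwise, the columns of a nearest integer matrix are in the list. If one of them has $\|N'^Ty\|>n^3/\gamma$, it is the first. If none does, then $\|P_{\Xi^\perp}Y\|_F\leq n\gamma^{-3/2}$, and it is the third by Lemma 1(iii).

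Since $|\widehat\Phi_0|\leq e^\Delta$, Lemma 7 applies to $\Psi=\Phi_0*\mu/(3n^2)$, which does not depend on $N$. After a union bound over $\Xi$ and $i$, we obtain
$$\Big|f(Z')-\sum_l\nu_l\,\E f(Z'+r\lambda_lP_{\Xi^\perp}W)\Big|\leq4n^2e^{-2U/h}\qquad\mbox{for all}~\|Z'\|_F\leq\gamma^{-2}.$$
We use this at $Z'=Z$ and at $Z'=Z+s$. The shift $s$ amounts to at most $2n^4\delta^3$ standard deviations of each Gaussian. It therefore changes the density by a factor $1+O(n^6\delta^3)$ on the set $\|W\|_F\leq n^2$, whose complement has mass at most $e^{-n^3}$ before and after the shift. Summing over $l$ gives the lemma. We take $\zeta=n^{-2}\lambda_lP_{\Xi^\perp}W$ with $l$ uniform, and $\zeta=0$ when $\|W\|_F>n^2$.
\end{proof}

\subsection{Removing the helper}

\begin{lemma} Suppose that the helper of Lemma 6 holds
$$X'=NG+\gamma N'G'+\gamma^2Z+\sigma W+\sigma W',\qquad\|Z\|_F\leq n^3,$$
and that its rules do not depend on the two new keys $N,N'$. The device that produces its announcements and the columns shown is $O(h\delta)$-close to one that knows $N,N'$ and makes at most $2h^{19}$ row queries and $h^{16}$ column queries to $Z$.
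\end{lemma}
\begin{proof} We split each step into two \emph{moves}: an announcement is made, and then new columns are shown. A \emph{position} consists of the discrete history $\tau$ and the matrix $X'_D$. Here $\tau$ is everything that the helper has been told or has announced, and $D$ is the span of the subspaces shown so far. There are at most $e^{2hU}$ discrete histories, and $\dim D\leq h^{16}$.

For a position, let $\Phi(\xi)$ be the product of the probabilities of the announcements in $\tau$ when the helper holds $(X'_D,\xi)$. Let $f$ be the function \eqref{eq:f} of $Z_{D^\perp}$, which we regard as a function of $Z$. The next move has an outcome $\omega$ and leads to functions $\Phi_\omega$ and $f_\omega$. For an announcement, let $\rho$ be counting measure. For new columns, let $\rho$ be their Gaussian law given the keys and $Z$. In both cases, $\rho$ has mass at most $e^{9\Delta}$. Given the keys and $Z$, orthogonal groups of columns are independent. Hence the conditional law of $\omega$ is
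\begin{equation}\label{eq:law}
\frac{f_\omega(Z)\,d\rho(\omega)}{f(Z)},\qquad\mbox{where}\quad f(Z)=\int f_\omega(Z)\,d\rho(\omega).
\end{equation}

\emph{Good positions.} We call a position good if two conditions hold.
\begin{enumerate}
\item[(a)] Some subspace spanned by fewer than $q=h^{18}$ vectors from the lists captures $\Phi_\omega$ for all $\omega$ outside a set of $\rho$-measure at most $e^{-U/h}$.
\item[(b)] The conclusion of Lemma 8 holds for $\Phi_\omega$ for all $\omega$ outside a set of $\rho$-measure at most $e^{-U/h}$.
\end{enumerate}
First fix a position independently of the keys. If (a) fails, draw $q$ independent outcomes from the normalized measure $\rho$. With probability at least $e^{-2qU/h}$, their lists contain vectors $y_1,\dots,y_q$, one from each, with
$$\|N'^Ty_l\|\leq n^3/\gamma\qquad\mbox{and}\qquad\operatorname{dist}\big(y_l,\operatorname{span}(y_1,\dots,y_{l-1})\big)>\gamma^{-3/2}.$$
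On the other hand, these outcomes depend on $N'$ only through its restriction to the span of at most $qt\leq d/2$ columns of copies of $G'$. Condition on this span, on the restriction and on the outcomes. The lists are now fixed, and $N'$ is still Gaussian on the orthogonal complement. Exposing $N'^Ty_1,N'^Ty_2,\dots$ in turn, we bound the probability that such vectors exist by
$$\big(e^{U/40}(n^3\gamma^{1/2})^{d/2}\big)^q\leq e^{-qU/5}.$$
So (a) fails with probability at most $e^{-qU/6}$ over the keys.

For any $D$ with $\dim D\leq h^{16}$, the density of $X'_D$ given the keys is at most $\sigma^{-n\dim D}$. Moreover, $\|X'_D\|_F\leq n^3$ with conditional probability at least $1-e^{-n^3}$. On this ball, replacing a fixed value by the true $X'_D$ multiplies a uniform probability bound by at most $(2n^3/\sigma)^{nh^{16}}\leq e^{h^{17}U}$. Applied to the new columns, or after a sum over the announcements, Lemma 8 and Markov's inequality show that (b) fails with probability at most $e^{-h^{20}U}$. We now apply the same observation to the old columns and sum over $\tau$. Since
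$$e^{2hU}\,e^{h^{17}U}\,\big(e^{-h^{18}U/6}+e^{-h^{20}U}\big)\leq\delta,$$
all positions of the true process are good with probability $1-O(\delta)$.

\emph{The simulation.} Before a move that shows columns, we query the corresponding columns of $Z$, so that $\rho$ is known. Before every move, we add a subspace as in (a) to a subspace $\Xi$, initially zero, and query $P_\Xi Z$. We abort if there is none. The subspace $\Xi$ remains admissible, and the numbers of queries are as claimed. After the queries for the $i$-th move, we know $Z$ up to an element of
$$\mathcal H_i=\{s:P_\Xi s=0,~sP_D=0\},$$
where $D$ includes the columns of that move. These spaces decrease with $i$. We sample the outcome from \eqref{eq:law}, with $Z$ replaced by $Z-P_{\Xi^\perp}ZP_{D^\perp}$.

\emph{The error.} Let $f_i$ be the function after $i$ moves of the true process. We show that, except with probability $O(\delta)$ per move,
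\begin{equation}\label{eq:inv}
f_i(Z)\geq e^{-10i\Delta}\qquad\mbox{and}\qquad\sup_{s\in\mathcal H_i,~\|s\|_F\leq r_i}f_i(Z+s)\leq2f_i(Z).
\end{equation}
This holds for $f_0=1$. Assume it for $i$, at a good position, and put
$$\osc(\omega)=\sup_{s\in\mathcal H_{i+1},~\|s\|_F\leq r_{i+1}}|f_\omega(Z+s)-f_\omega(Z)|.$$
We apply Lemma 8 outside the exceptional sets in (a) and (b), and use $\osc\leq1$ on them. The random matrix $\zeta\in\mathcal H_{i+1}\subset\mathcal H_i$ is the same for all $\omega$, and shifting by it does not change $\rho$. Therefore
$$\int\osc(\omega)\,d\rho(\omega)\leq n^9\delta^3\,\E f_i(Z+r_i\zeta)+3e^{9\Delta-U/h}\leq\delta^2f_i(Z).$$
In the last step, we used \eqref{eq:inv} and $10i\Delta\leq20U/h^2$.

Since $\|Z\|_F\leq r_{i+1}$, the simulated law of $\omega$ is within $2\delta^2$ of the true law. Under the true law, $\osc(\omega)>f_\omega(Z)$ has probability at most $\delta^2$. Finally, $f_\omega(Z)<e^{-10\Delta}f_i(Z)$ has probability at most $e^{-\Delta}\leq\delta$. This proves \eqref{eq:inv} for $i+1$. There are at most $2h$ moves.
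\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof} We remove the keys in \eqref{eq:stage} in order. The norm assumptions of the lemmas hold with probability $1-O(\delta)$.

Lemma 3, with the key $N_0$, replaces $\mathcal A$ by an algorithm with $k^5$ row queries and $t=2h^{20}$ column queries to the matrix in the outer bracket. The covariance of that matrix is at least $2\gamma^2\sigma^2I\succeq\sigma^4I$. Lemma 4 replaces this algorithm by a reader and an assistant. Given the keys, their data are independent, so the assistant is part of the reader's adversary.

Lemma 6, with the key $N_1$, replaces the reader by a system with a helper. Fix $N_1$ and the public randomness. Lemma 9, with the keys $N_2$ and $N_3$, replaces the helper by $2h^{19}+h^{16}$ queries to a matrix $Z$ with $t$ independent $\mathcal N(0,\Sigma')$ columns.

For the assistant's matrix, we sample $G_1,G_2,G_3,W,W'$ ourselves and pass each of its $2k^5$ queries on to an independent matrix with $\mathcal N(0,\Sigma')$ columns. Placing this matrix next to $Z$ gives a query algorithm of width at most $n^{4k}w$ with at most $h^{20}$ queries. None of its rules depends on $\Sigma'$.
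\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof} We use the system \eqref{eq:hard}. Fix the random bits of the algorithm and pad the input to $2^k$ equations, of which it ignores all but the first $m$.

Put $\Sigma_k=N_*N_*^T/d$. Obtain $\Sigma_j$ from $\Sigma_{j+1}$ by \eqref{eq:stage}, using the keys $N_{4j},\dots,N_{4j+3}$. With probability $1-\delta$, all these covariances have norm at most $n^2$. A sample of $\mathcal N(0,\Sigma_0)$ is \eqref{eq:hard} plus independent noise of variance at most $\sigma^2$ in each entry. With probability $1-o(1)$, the entries of \eqref{eq:hard} have conditional variance at least $1/2$. The noise then changes one of the $n2^k$ rounded entries with probability $O(n^22^k\sigma/\varepsilon^k)+o(1)=o(1)$. We may thus run the algorithm on samples of $\mathcal N(0,\Sigma_0)$.

We claim that every dyadic block of $2^j$ equations is $e_j$-close to a query algorithm on $\Sigma_j$, where $e_0=0$ and $e_{j+1}\leq2e_j+O(h\delta)$. This algorithm depends only on the first $4j$ keys, makes at most $h^{20}$ queries and has width at most $(2n^{4k})^j$. For $j=0$, one column query suffices. For the inductive step, replace the two halves of a block by their query algorithms, one after the other, and place their matrices side by side. In each sweep, the output of one half is the input of the other. The result is a query algorithm with at most $2h^{20}$ queries and width at most $n^{k^3}$, and Theorem 2 proves the claim.

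We have $e_k=O(2^kh\delta)=o(1)$. Feed each output of the full block back as its next input. Up to an error $o(1)$ in the joint law with the keys and $N_*$, the final answer $y$ is then computed with $h^{20}$ queries to $N_*G$ by an algorithm that is independent of $N_*$. Add the row query $\widetilde y=(y,-1)$. By Lemma 2, we have $\vol(V)\geq1/2$ with probability $1-o(1)$. Since $\|N_*\|\leq n$, this implies
$$\|N_*^T\widetilde y\|\geq\tfrac12n^{-h^{20}}\|\widetilde y\|\geq\gamma.$$
If $\Sigma$ denotes the covariance of the rows $a_i$, then \eqref{eq:hard} gives
$$\|\Sigma^{1/2}(y-x)\|\geq\gamma^{4k}d^{-1/2}\|N_*^T\widetilde y\|\geq\gamma^{4k+1}/\sqrt n.$$

It remains to return to $A$. The matrix $A\Sigma^{-1/2}$ is standard Gaussian and has at least twice as many rows as columns. With probability $1-o(1)$, its singular values lie in $[\sqrt m/4,2\sqrt m]$. Also, $\|\Sigma\|\leq n^2$. The line through $(x,-1)$ is uniformly distributed, so $\|x\|\leq n^2$ with probability $1-o(1)$. Altogether,
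$$\frac{\|Ay-b\|}{\|A\|\,\|x\|}\geq\frac{\gamma^{4k+1}}{8n^4}>\gamma^{4k+2}=\varepsilon$$
with probability $1-o(1)$.
\end{proof}

\end{document}
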